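\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\s}{\sigma}
\newcommand{\e}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[The capacity of continuous neural networks]{The capacity of neural networks with continuous transfer functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cover counted the dichotomies that one neuron can compute, and Baldi and Vershynin estimated this count for networks of threshold neurons. We obtain asymptotically exact counts for wide, fully connected networks with the transfer functions used in practice, such as ReLU, GELU and $\tanh$. First, we determine how many dichotomies a deep network with $W$ weights computes on the least favorable set of $m$ points. The answer does not depend on the transfer function, and it has two sharp thresholds: all labelings can be stored up to $m=2W$, and almost all up to $m=3W$. Second, we show that, over a broad range of depths, a ReLU network with layers of sizes $n_1,\ldots,n_L,1$ computes $2^{(1+o(1))\Phi}$ Boolean functions, where $\Phi=\sum_{k<L}n_kn_{k+1}\big(n_1+\log_2(n_{k+1}\cdots n_L)\big)$. At moderate depth this is $n_1$ bits per weight, and the same holds for smooth transfer functions under a weak limit on precision. These results answer the questions of Baldi and Vershynin about ReLU networks. In contrast with threshold networks, bottlenecks have no effect, and the capacity eventually grows quadratically with depth.
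\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The number of functions that an architecture can compute limits the information it can take from its training data. The binary logarithm of this number is called the \emph{capacity}. For one neuron it is well understood. Cover's function counting theorem \cite{Cover} states that a neuron with $n$ weights and a bias computes exactly
\begin{equation}\label{eq: Cover}
2\sum_{s\le n}\binom{m-1}{s}
\end{equation}
labelings of any $m$ points in general position. Hence it stores all labelings up to $m=n+1$, and almost all labelings up to $m\approx2n$. On the Boolean cube $H^n=\{0,1\}^n$, its capacity is $(1+o(1))n^2$, by a theorem of Zuev \cite{Zuev}.

\subsection{Threshold networks and continuous networks}
Baldi and Vershynin \cite{BV} extended Zuev's estimate to networks of threshold neurons. For layers of sizes $n_1,\ldots,n_L$ that do not expand too fast, they proved that the capacity on the cube is of order
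\begin{equation}\label{eq: BV}
\sum_{k=1}^{L-1}\min(n_1,\ldots,n_k)\,n_kn_{k+1}.
\end{equation}
Networks trained by gradient methods use continuous transfer functions, and Baldi and Vershynin asked what replaces \eqref{eq: BV} for them. They conjectured that ReLU units change the capacity only marginally, and they asked whether it can grow faster than linearly with depth.

A threshold network can be counted one neuron at a time, because each neuron has finitely many possible behaviors on a finite set. A continuous neuron has infinitely many, and the layers above it decide how many of them are visible at the output.

\subsection{Main results of the paper}
We prove analogs of both Cover's theorem and Zuev's theorem for continuous networks. Let $W$ be the number of weights.

For a network, the number of labelings of $m$ points depends on the points. Theorem~\ref{thm: counting} determines the number that is guaranteed on \emph{every} set. For deep and wide networks it is
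$$
\sum_{s\le(1+o(1))W}2^s\left[\binom{m-s}{s}+\binom{m-s-1}{s}\right].
$$
This holds for rectifiers and sigmoids alike, with arbitrary real weights. It follows that such networks store $2$ patterns per weight when the labels are arbitrary and $3$ patterns per weight when they are random. Neither constant can be improved.

Theorem~\ref{thm: cube} gives the capacity of a ReLU network with layer sizes $n_1,\ldots,n_L,1$ on the Boolean cube:
$$
(1+o(1))\sum_{k=1}^{L-1}n_kn_{k+1}\big(n_1+\log_2n_{k+1}+\cdots+\log_2n_L\big).
$$
Thus a weight holds one bit for each input neuron, and $\log_2n_j$ further bits for each layer $j$ above it. When the second contribution is negligible, the capacity is $(1+o(1))W\log_2m$, where $m=2^{n_1}$ is the number of inputs. Theorem~\ref{thm: universal} extends this last formula to smooth transfer functions and to arbitrary large data sets.

\section{Neural architectures and their capacities}\label{s: notation}

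\subsection{Transfer functions}
We write $t_+=\max(t,0)$, and we let $h(t)$ equal $1$ for $t\ge0$ and $0$ otherwise. The truth value of a statement $E$ is $[E]\in\{0,1\}$. Logarithms are binary.

\begin{definition}[Standard transfer functions]\label{def: standard}
A continuous function $\s:\R\to\R$ is \emph{standard} if the following hold for some $K\ge1$.
\begin{enumerate}[\quad(a)]
\item There are affine functions $\s_+,\s_-$ with $|\s(t)-\s_\pm(t)|\le Ke^{-|t|/K}$ for $\pm t\ge0$. Either their slopes differ, and we call $\s$ a \emph{rectifier}, or they are distinct constants, and we call $\s$ a \emph{sigmoid}.
\item Outside a finite set, $\s$ is smooth and $|\s^{(r)}|\le K^rr!$ for all $r\ge1$.
\item The function $\s$ is definable in an o-minimal expansion of the real field.
\end{enumerate}
\end{definition}

ReLU, leaky ReLU, ELU, softplus, SiLU and GELU are standard rectifiers. The logistic function, $\tanh$ and hard $\tanh$ are standard sigmoids. In each case (b) follows from Cauchy's estimates, since the derivative of each piece is holomorphic and bounded within distance $1$ of its interval. Condition (c) follows from Wilkie's theorem \cite{Wilkie} that the Pfaffian functions generate an o-minimal structure; we use it only in Proposition~\ref{prop: hard set}.

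\subsection{Definition of capacity}
We consider the fully connected architecture $A(n_1,\ldots,n_L,1)$, where $L\ge2$. Layer $1$ is the input and layers $2,\ldots,L$ are hidden. A choice $\theta$ of weights and biases gives affine maps $A_k:\R^{n_k}\to\R^{n_{k+1}}$, where $n_{L+1}=1$, and the function
$$
F(\cdot,\theta)=A_L\circ\s\circ A_{L-1}\circ\cdots\circ\s\circ A_1 .
$$
Here $\s$ acts on each coordinate. We use the following notation throughout:
\begin{gather*}
n=n_1,\qquad w=\min(n_2,\ldots,n_L),\qquad U=n_2+\cdots+n_L,\\
W=\sum_{k=1}^Ln_kn_{k+1},\qquad W^*=\max_{1\le k\le L}n_kn_{k+1},\qquad P=W+U+1 .
\end{gather*}
Thus $\theta\in\R^P$.

\begin{definition}[Capacity]
For a finite set $S\subset\R^n$, let $T_\s(S)$ be the set of labelings $x\mapsto h(F(x,\theta))$ of $S$, as $\theta$ ranges over $\R^P$. The capacity of the architecture on $S$ is $C_\s(S)=\log|T_\s(S)|$.

The capacity $C_\s^b(S)$ \emph{at precision $b$} is defined in the same way, using only those $\theta\in[-2^b,2^b]^P$ for which $|F(x,\theta)|\ge2^{-b}$ for all $x\in S$.
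\end{definition}

\subsection{Known bounds}
The question of how many arbitrary points a network can memorize goes back to Baum \cite{Baum}. Sontag \cite{Sontag97} proved that analytic definable classes with $P$ parameters fail to shatter an open set of samples of size $2P+2$; see Siegel \cite{Siegel} for a quantitative result on ReLU networks. Constructions that memorize a number of points proportional to $W$ were given by Huang \cite{Huang} for sigmoids, by Yun, Sra and Jadbabaie \cite{YSJ} for ReLU, and by Madden \cite{Madden} for analytic transfer functions and generic data. They leave a constant factor gap to Sontag's bound. Well separated data are treated in \cite{Vershynin,VYS}, and can be much easier to store. For threshold networks, Kowalczyk \cite{Kowalczyk} found sets on which the number of labelings is governed by the first hidden layer alone.

For ReLU networks, two upper bounds on the capacity are standard. The method of Goldberg and Jerrum \cite{GJ} gives $O(P\log|S|+PU)$. Counting layer by layer \cite{BMM,BHLM} gives $O(PL\log(W|S|))$. When all layers have size $n$ and $S=H^n$, both are of order $n^3L^2$, whereas \eqref{eq: BV} is of order $n^3L$. The VC-dimension can be of order $WL\log(W/L)$ \cite{BHLM}, but this does not determine the capacity on a given large set.

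For the logistic function, the bound of Karpinski and Macintyre \cite{KM} is $P\log|S|+O(P^2U^2)$. On the cube its second term dominates. A good bound is known there for one hidden layer \cite{BW}. Deeper sigmoidal circuits with unrestricted weights remain poorly understood; see Li, Reichman, Williams and Wu \cite{LRWW}.

We shall use two classical counting results. A \emph{sign cell} of a family of real polynomials is a nonempty set obtained by prescribing a sign in $\{-1,0,1\}$ for each of them.

\begin{theorem}[Sign cells \cite{BPR}]\label{thm: cells}
Let $s\ge N$. The sign cells of at most $s$ polynomials of degree at most $d$ on $\R^N$ have altogether at most
$$
\sum_{j=0}^N\binom sj4^jd(2d-1)^{N-1}\le\Big(\frac{8eds}N\Big)^N
$$
connected components.
\end{theorem}

\begin{theorem}[Threshold functions \cite{Zuev,Muroga}]\label{thm: Zuev}
There are $2^{(1+o(1))p^2}$ functions on $H^p$ of the form $h\circ g$ with $g$ affine. Each has such a representation with integer coefficients of size $2^{O(p\log p)}$.
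\end{theorem}

\subsection{Asymptotic notation}
The function $\s$ is fixed, and the constants in $O(\cdot)$ and $\asymp$ may depend on it. Statements involving $o(\cdot)$ refer to a sequence of architectures with $w\to\infty$. The depth and all layer sizes may vary along the sequence. Note that $U\le2W/w$ if $L\ge3$, and $U\le W/n$ if $L=2$. Therefore $P=(1+o(1))W$ in all of our asymptotic results.

\section{Overview of new results}

\subsection{A function counting theorem}
The labelings that a network is guaranteed to compute have a simple description.

\begin{definition}[Cost]
The \emph{cost} of a string $y\in\{0,1\}^m$ is the largest number of disjoint pairs $\{i,i+1\}$ with $y_i\ne y_{i+1}$. The number of strings of cost at most $r$ is denoted by $\Psi(m,r)$.
\end{definition}

We check in Lemma~\ref{lem: cost} that
\begin{equation}\label{eq: Psi}
\Psi(m,r)=\sum_{0\le s\le\min(r,m/2)}2^s\left[\binom{m-s}{s}+\binom{m-s-1}{s}\right].
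\end{equation}

\begin{theorem}[Function counting]\label{thm: counting}
Let $\s$ be standard, let $w\ge24$, and put $W^-=W-7W^*-44U$.
\begin{enumerate}[\quad1.]
\item Every finite set $S\subset\R^n$ can be ordered so that $T_\s(S)$ contains all labelings of cost at most $W^-$.
\item For every $m$, there is an ordered set $S\subset\R^n$ of $m$ points in general position such that all labelings in $T_\s(S)$ have cost at most $P$.
\end{enumerate}
In particular,
$$
\Psi(m,W^-)\le\min_{|S|=m}|T_\s(S)|\le\Psi(m,P).
$$
\end{theorem}

Both $W^-$ and $P$ equal $(1+o(1))W$ if $W^*=o(W)$, that is, if no layer holds a fixed fraction of the weights. This is the case for layers of equal size when the width and depth both grow.

\begin{corollary}[Two and three patterns per weight]\label{cor: two three}
Let $\s$ be standard, $w\to\infty$ and $W^*=o(W)$.
\begin{enumerate}[\quad1.]
\item The largest $m$ for which the architecture computes every labeling of every set of $m$ points is $(2+o(1))W$.
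\item Let $m/W\to\alpha$. If $\alpha<3$, the architecture computes a fraction $1-o(1)$ of the labelings of every set of $m$ points. If $\alpha>3$, there are sets of $m$ points in general position for which this fraction is $o(1)$.
\end{enumerate}
\end{corollary}

So Sontag's bound is asymptotically attained by ordinary deep networks.

\subsection{A capacity formula}
For the Boolean cube, define
$$
\Phi=\sum_{k=1}^{L-1}n_kn_{k+1}\Big(n+\sum_{j=k+1}^L\log n_j\Big).
$$

\begin{theorem}[Capacity formula]\label{thm: cube}
Let $\s$ be standard and piecewise linear, for example ReLU. Let $w\to\infty$ and $\log W=o(n)$. If either $L\log L=o(n)$ or $\log L=o(\log w)$, then
$$
C_\s(H^n)=(1+o(1))\,\Phi .
$$
If only $L\le w^c$ for a fixed $c$, then $C_\s(H^n)\asymp\Phi$, with constants that also depend on $c$.
\end{theorem}

The lower bound $(1-o(1))\Phi$ holds at every depth and for every standard $\s$ (Proposition~\ref{prop: cube lower}). The upper bound holds for every set of $2^n$ points in $\R^n$. Thus the cube is asymptotically a most favorable set of its size, while Theorem~\ref{thm: counting} concerns the least favorable ones.

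\subsection{Universality}
When the data set is large compared with $W^L$, the capacity depends on the architecture only through $W$.

\begin{theorem}[Universality]\label{thm: universal}
Let $\s$ be standard and $w\to\infty$.
\begin{enumerate}[\quad1.]
\item (Any transfer function) If $b\ge W^4$ and $L\log b=o(n)$, then
$$
C^b_\s(H^n)=(1+o(1))\,nW .
$$
\item (Any data) If $\s$ is piecewise linear, $n_1n_2=o(W)$ and $L\log W=o(\log m)$, then uniformly over all sets $S\subset\R^n$ of $m$ points,
$$
C_\s(S)=(1+o(1))\,W\log m .
$$
\end{enumerate}
\end{theorem}

At fixed depth, the first part allows $2^{o(n)}$ bits of precision per weight, of which only about $n$ affect the computed function. The second part needs neither general position nor separation.

\subsection{New tools and their sources}
The upper bound in Theorem~\ref{thm: cube} combines two known arguments. The reduction used in \cite{Warren,KM} replaces the data set by at most $P$ of its points. We apply the layerwise count of \cite{BMM,BHLM} to these points only, so that the depth no longer multiplies $\log|S|$.

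To obtain exact constants in the lower bounds, almost every neuron has to be used twice: its incoming weights store data, and its output addresses the data stored in the next layer. We give two ways of arranging this.

\emph{Root placement} gives a function of one variable with one prescribed root per weight. Its starting point is the use of two layers to create quadratically many breakpoints \cite{Huang,YSJ,DDFHP}. A root placed exactly on a data point can produce two changes of label. Sontag \cite{Sontag92} found a related doubling for one hidden layer of sigmoids.

\emph{Analog multiplexing} selects one of $N$ real signals using $N+O(1)$ neurons, and decodes the selector with the same neurons. It is a continuous counterpart of the multiplexing in \cite{BV}. We combine it with digit extraction, a technique from \cite{KS,BMM,BHLM}.

\subsection{Paper roadmap}
Section~\ref{s: auxiliary} introduces three auxiliary units. Section~\ref{s: upper} contains all the upper bounds. Sections~\ref{s: roots} and \ref{s: cube} give the two constructions and complete the proofs. Section~\ref{s: structural} compares continuous and threshold networks, and Section~\ref{s: open} lists the cases that remain open.

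\section{Useful auxiliary units}\label{s: auxiliary}

Replacing $\s$ by $\lambda\s+\lambda'$, with $\lambda\ne0$, preserves the computable functions and changes bounds on the parameters by a factor $O(W)$. In the constructions we may therefore assume that a sigmoid has $\s_-=0$ and $\s_+=1$, and that a rectifier has slopes $\kappa$ at $-\infty$ and $\kappa+1$ at $+\infty$. In the latter case
\begin{equation}\label{eq: rho}
\sup_t|\s(Mt)/M-\rho(t)|=O(1/M),\qquad\text{where }\rho(t)=t_++\kappa t .
\end{equation}
Since $\s$ is not affine, we can fix points $t_0,t_1$ at which it is smooth, with $\s(t_0)\ne0$, $\s'(t_0)\ne0$ and $\s'(t_1)\ne\s'(t_0)$.

A quantity is \emph{available} at a layer if it is an affine function of the outputs of that layer. A \emph{hybrid network} on a finite set $S$ is a layered network that may contain, besides $\s$-units, three kinds of \emph{auxiliary units}:
$$
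\text{wires }u\mapsto u,\qquad\text{steps }u\mapsto h(u),\qquad\text{switches }(u,e)\mapsto ue .
$$
Here $u$ and $e$ are available at the preceding layer. On $S$, we require $u\ne0$ at each step and $e\in\{0,1\}$ at each switch. The network has \emph{height} at most $B\ge2$ if $B$ bounds the layer sizes, the absolute values of all coefficients, and the values on $S$ of $|u|$ at auxiliary units and of $1/|u|$ at steps.

The next lemma is a quantitative form of a familiar simulation; compare \cite{KS}.

\begin{lemma}[Removing auxiliary units]\label{lem: emulation}
Consider a hybrid network on $S$ with $L$ layers and height at most $B$, and let $0<\eta<1$. Each auxiliary unit can be replaced by at most three $\s$-units in the same layer, so that the real output changes by at most $\eta$ on $S$ and all coefficients are at most $(B/\eta)^{O(L)}$.
\end{lemma}

\begin{proof}
For small $\delta>0$, put $\Delta(t,u)=(\s(t+\delta u)-\s(t))/\delta$. Replace a wire by $\Delta(t_0,u)/\s'(t_0)$, and a switch by
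$$
\frac{\Delta\big(t_0+e(t_1-t_0),u\big)-\Delta(t_0,u)}{\s'(t_1)-\s'(t_0)} .
$$
Replace a step by $\s(u/\delta)$ for a sigmoid, and by $\s(u/\delta+1)-\s(u/\delta)-\kappa$ for a rectifier. The outer affine operations are absorbed into the next layer.

Suppose that the inputs of layer $k$ have errors at most $\gamma_k$, and that $\gamma_k,\delta\le c/B$ for a small constant $c$. By Taylor's formula and Definition~\ref{def: standard}(a), each replacement has error $O(B\gamma_k+B^2\delta)$. So does each original $\s$-unit, because $\s$ is Lipschitz. Hence we may take $\gamma_{k+1}=O(B^4(\gamma_k+\delta))$, starting from $\gamma_2=0$. Choosing $\delta=\eta B^{-c'L}$, with a large constant $c'$, completes the proof.
\end{proof}

\section{Capacity of networks: upper bounds}\label{s: upper}

\subsection{Piecewise linear transfer functions}
Let $P_k=\sum_{l<k}(n_l+1)n_{l+1}$ be the number of parameters on which layer $k$ depends, so that $P_{L+1}=P$.

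\begin{proposition}[Separating depth from sample size]\label{prop: upper}
Let $\s$ be continuous and piecewise linear with $\nu\ge1$ breakpoints. Every set $S\subset\R^n$ of $m\ge1$ points satisfies
$$
C_\s(S)\le P\log m+\sum_{k=2}^{L+1}P_k\log(120\nu L^2n_k).
$$
\end{proposition}

\begin{proof}
We may assume $m\ge P$, since $C_\s(S)\le m$. Write labelings as vectors $y\in\{-1,1\}^S$.

\subsubsection*{Step 1. Reduction to $P$ points}
The image of a locally Lipschitz map $\R^P\to\R^{P+1}$ has measure zero. Hence we can choose numbers $\e_x\in(0,1)$ such that no $\theta$ satisfies $|F(x,\theta)|=\e_x$ for more than $P$ points $x\in S$. The closed sets
$$
K_y=\{\theta:\ y_xF(x,\theta)\ge\e_x\text{ for all }x\in S\}
$$
are pairwise disjoint. If $y$ is computable, then $K_y$ is nonempty: raise the output bias slightly and rescale the last layer.

Choose a point of $K_y$ at which the set $I$ of inequalities holding with equality is as large as possible. Then $|I|\le P$. Put
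$$
Z=\{\theta:\ F(x,\theta)=y_x\e_x\text{ for all }x\in I\}.
$$
By maximality, the other inequalities are strict throughout $Z\cap K_y$. This nonempty set is therefore both open and closed in $Z$, so $K_y$ contains a connected component of $Z$. There are at most $(2em/P)^P$ choices for $I$ and $y|_I$. It remains to bound the number of components of one set $Z$.

\subsubsection*{Step 2. Activation patterns}
The \emph{pattern} of $\theta$ records the sign of $g-\xi$ for each $x\in I$, each input $g$ of a hidden neuron, and each breakpoint $\xi$. Once the pattern is fixed below layer $k$, the inputs of layer $k$ are fixed polynomials of degree at most $L$ in $P_k$ variables. Layer $k$ contributes at most $\nu n_kP$ signs. By Theorem~\ref{thm: cells}, the number of patterns is at most
$$
\prod_{k=2}^L\Big(\frac{8e\nu Ln_kP}{P_k}\Big)^{P_k}\le2^P\prod_{k=2}^L(8e\nu L^2n_k)^{P_k}.
$$
Here we used $(P/LP_k)^{P_k}\le e^{P/(eL)}$.

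The points of $Z$ with a given pattern form a sign cell of at most $(\nu U+1)P\le\nu P^2$ polynomials of degree at most $L$. This cell has at most $(8e\nu LP)^P$ components. Multiplying the three bounds gives
$$
|T_\s(S)|\le(32e^2\nu Lm)^P\prod_{k=2}^L(8e\nu L^2n_k)^{P_k}.
$$
Since $32e^2\le120L$, the proposition follows.
\end{proof}

\subsection{Smooth transfer functions}
Here we use rational approximation, a method applied to neural circuits in \cite{SRK}.

\begin{lemma}\label{lem: rational}
Let $\s$ be standard and $\beta\ge2$. There is a rational function $\tilde\s$ of degree $O(\beta^4)$, without real poles, such that $|\s-\tilde\s|\le2^{-\beta}$ on $[-2^\beta,2^\beta]$.
\end{lemma}

\begin{proof}
Let $T$ be a large constant multiple of $\beta$. Split $[-T,T]$ at the nonsmooth points of $\s$ into intervals $[\xi_{i-1},\xi_i]$, and let $p_i(t)=\xi_{i-1}+(t-\xi_{i-1})_+-(t-\xi_i)_+$ be the projection onto the $i$-th interval. Up to a uniform error $O(e^{-T/K})$, the function $\s$ equals $\sum_i\s(p_i(t))$ plus a linear combination of $1$, $(t-T)_+$ and $(-T-t)_+$.

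By Definition~\ref{def: standard}(b), each piece of $\s$ extends holomorphically, with bounded derivative, to the $1/(2K)$-neighborhood of its interval. By Bernstein's theorem \cite[Theorem~8.2]{Trefethen}, polynomials of degree $d$ approximate this extension, on the interval enlarged by $1/(4K)$, with error $O(T^2e^{-cd/T})$. So degree $O(\beta^2)$ suffices.

Newman \cite{Newman} approximates $|t|$ on $[-1,1]$ within $3e^{-\sqrt d}$ by a rational function of degree $O(d)$ without real poles. After rescaling, degree $O(\beta^2)$ suffices to approximate all the positive parts above on $[-2^\beta,2^\beta]$, within any fixed multiple of $2^{-\beta}$. Substitute these approximations into the polynomials and add.
\end{proof}

\begin{proposition}\label{prop: smooth upper}
If $\s$ is standard and $b\ge2$, then $C^b_\s(H^n)\le Pn+O(PL\log(bW))$.
\end{proposition}

\begin{proof}
If the parameters are bounded by $2^b$, then the inputs of all neurons are bounded by $2^{O(L(b+\log W))}$. The same bound holds for the factor by which the network amplifies errors. Apply Lemma~\ref{lem: rational} with $\beta$ a large multiple of $L(b+\log W)$. Replacing $\s$ by $\tilde\s$ then changes the output by less than $2^{-b}$, and so preserves all the labelings being counted.

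Let $d=O(\beta^4)$ be the degree of $\tilde\s$, and fix $x$. Suppose that the outputs of layer $k$ are ratios of polynomials in $\theta$ of degree at most $D$, with a common positive denominator. Then the same holds for layer $k+1$, with degree at most $n_{k+1}d(D+1)$. Hence the label of $x$ is the sign of a polynomial of degree at most $(2dW)^L$. By Theorem~\ref{thm: cells}, there are at most $(8e(2dW)^L2^n)^P$ labelings.
\end{proof}

\subsection{A least favorable set}
The following refinement of Sontag's dimension argument \cite{Sontag97} is part~2 of Theorem~\ref{thm: counting}. Recall that distinct points on the curve $\gamma(t)=(t,t^2,\ldots,t^n)$ are in general position.

\begin{proposition}\label{prop: hard set}
Let $\s$ be standard. There are $t_1<t_2<\cdots$ such that, for every $m$, each computable labeling of $\gamma(t_1),\ldots,\gamma(t_m)$ has cost at most $P$.
\end{proposition}

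\begin{proof}
We use dimension and cell decomposition in o-minimal structures \cite[Chapters~3 and~4]{vdD}. For each $\theta$, the set $\{t:F(\gamma(t),\theta)\ge0\}$ has a finite boundary $E_\theta$. Hence the definable set $\Sigma=\bigcup_\theta(E_\theta)^{P+1}\subset\R^{P+1}$ has dimension at most $P$.

Take a cell decomposition compatible with $\Sigma$. Its uppermost cells have the form
$$
\Omega_i=\{(s,t):\ s\in\Omega_{i-1},\ t>\phi_i(s)\}\subset\R^i,\qquad i=1,\ldots,P+1,
$$
where $\Omega_0$ is a point and each $\phi_i$ is continuous or identically $-\infty$. The cell $\Omega_{P+1}$ is open, so it misses $\Sigma$.

Call a product of $i$ disjoint intervals of the form $[t_j,t_{j+1}]$, taken in increasing order, an \emph{$i$-box}; the only $0$-box is $\Omega_0$. We choose the $t_j$ so that every $i$-box with $i\le P+1$ lies in $\Omega_i$. Suppose that this holds for the boxes formed from $t_1,\ldots,t_{j-1}$. There are finitely many of them and they are compact. So we can choose $t_j>t_{j-1}$ larger than the maximum of $\phi_{i+1}$ on each such $i$-box with $i\le P$. This ensures the required property for all boxes whose last side begins at $t_j$.

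If the labeling given by $\theta$ had cost greater than $P$, then $E_\theta$ would meet every side of some $(P+1)$-box. That box would meet $\Sigma$, a contradiction.
\end{proof}

\section{Arbitrary data: root placement}\label{s: roots}

\subsection{The cost of a labeling}
A \emph{cut} reverses all the labels after a given position. A \emph{flip} reverses one label.

\begin{lemma}\label{lem: cost}
A string of cost $s$ is obtained from a constant string by a total of $s$ distinct cuts and flips. Formula \eqref{eq: Psi} holds. As $m\to\infty$, a uniformly random string in $\{0,1\}^m$ has cost $(1/3+o(1))m$ with probability tending to $1$.
\end{lemma}

\begin{proof}
Read the string of differences $[y_i\ne y_{i+1}]$ from the left and split it into the words $0$, $10$ and $11$, possibly followed by a single final $1$. This is the greedy selection of disjoint pairs, which is optimal on a line. So the cost is the number of words that start with $1$. The word $11$ is a flip, and the words $10$ and $1$ are cuts.

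There are $2^s\binom{m-1-s}s$ difference strings of cost $s$ without the single final $1$, and $2^{s-1}\binom{m-1-s}{s-1}$ with it. Multiplying by the two choices of $y_1$ gives \eqref{eq: Psi}.

In an infinite random string the words are independent, with mean length $3/2$ and mean cost $1/2$. The law of large numbers gives the last claim.
\end{proof}

\subsection{One root per weight}
Say that $v$ \emph{represents} a function $\pi$ on a set if, at each of its points, $v>2$, $|v|<1$ or $v<-2$ according as $\pi$ is positive, zero or negative.

\begin{lemma}[Root placement]\label{lem: roots}
Let $X\subset\R$ be finite, let $d\ge1$, and let $m_0,\ldots,m_d$ be positive even integers. Let $\pi(t)=\prod_l(a_l-t)$ have at most $\sum_{k=1}^dm_{k-1}m_k$ roots, all real and distinct. Then there is a hybrid network on $X$ with hidden layers $0,\ldots,d+1$ such that:
\begin{enumerate}[\quad1.]
\item layer $k\le d$ has $m_k$ $\s$-units, layer $d+1$ has none, and each layer has at most six auxiliary units, including a wire carrying $t$;
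\item a quantity representing $\pi$ on $X$ is available at layer $d+1$;
\item if $\pi$ has no root in $X$, a quantity with the same signs as $\pi$ on $X$ is already available at layer $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1. Blocks.}
Adding roots to the right of $X$ does not change the signs of $\pi$ on $X$. So we may assume that there are exactly $\sum m_{k-1}m_k$ roots. Split them, from left to right, into $d$ groups, where group $k$ consists of $m_{k-1}$ blocks of $m_k$ consecutive roots. Choose \emph{knots}
$$
c_{k-1}=\xi_{k,0}<\xi_{k,1}<\cdots<\xi_{k,m_{k-1}}=c_k\qquad(1\le k\le d)
$$
outside $X$, such that $X\subset(c_0,c_d)$ and block $i$ of group $k$ lies in $J_{k,i}=(\xi_{k,i-1},\xi_{k,i})$. Choose also any points $\xi_{d+1,1},\ldots,\xi_{d+1,m_d}$ beyond $c_d$. Let $X'$ be the union of $X$ and the roots. Since all blocks have even size, the sign of $\pi$ on $J_{k,i}$ is the sign of the product over that block alone.

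We shall construct $v_k$, available at layer $k$, which represents $\pi$ on $X'\cap(c_{k-1},c_k)$. Unit $j$ of layer $k$ will place one root in each block of group $k$. To the right of $c_k$, the same unit will supply the knot $\xi_{k+1,j}$ to the next layer.

\smallskip\noindent\emph{Step 2. Sigmoids.}
Fix $t_*$ with $\s(t_*)=1/2$, and let unit $j$ of layer $k$ compute
$$
z_{k,j}=\s\big(t_*+M(t-\Theta_{k,j})\big),
$$
where $M$ is large and $\Theta_{0,j}=\xi_{1,j}$. For $k\ge1$, let $\alpha_{i1}<\cdots<\alpha_{im_k}$ be the roots in $J_{k,i}$, put $\alpha_{m_{k-1}+1,j}=\xi_{k+1,j}$, and define
$$
\Theta_{k,j}=\alpha_{1j}+\sum_{i=1}^{m_{k-1}}(\alpha_{i+1,j}-\alpha_{ij})\,z_{k-1,i}.
$$
We claim that on $X'\cap(c_k,\infty)$, the difference $z_{k,j}-h(t-\xi_{k+1,j})$ is exponentially small as $M\to\infty$. This is clear for $k=0$. If it holds for $k-1$, then, up to an exponentially small error, $\Theta_{k,j}$ equals $\alpha_{ij}$ on $X'\cap J_{k,i}$ and equals $\xi_{k+1,j}$ on $X'\cap(c_k,\infty)$. The claim for $k$ follows.

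These errors tend to zero even after multiplication by $M$. Hence on $X'\cap J_{k,i}$, the value $z_{k,j}$ tends to $0$, $1/2$ or $1$ according as $t<\alpha_{ij}$, $t=\alpha_{ij}$ or $t>\alpha_{ij}$. Therefore $v_k=3+6\sum_j(-1)^jz_{k,j}$ tends to $3\sign\pi(t)$, as required.

\smallskip\noindent\emph{Step 3. Rectifiers.}
By \eqref{eq: rho} and continuity, it suffices to construct $v_k$ from $\rho$-units and wires. We maintain the following property: on $[c_k,\infty)$, the input $g_{k,j}$ of unit $j$ in layer $k$ is a nonzero multiple of $t-\xi_{k+1,j}$. Start with $g_{0,j}=t-\xi_{1,j}$.

Suppose that the property holds for $k-1$. Call a continuous function on $[c_{k-1},\infty)$ a \emph{spline} if it is affine on each $J_{k,i}$ and on $(c_k,\infty)$. The function $\rho(\lambda(t-\xi))$ differs from $|\lambda|(t-\xi)_+$ by an affine function. So every spline agrees, on its domain, with a quantity available at layer $k-1$. A spline may be prescribed arbitrarily at $c_{k-1}$ and at one interior point of each piece, as one sees by going from left to right.

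List the roots in $J_{k,i}$ as $\alpha_{i1},\ldots,\alpha_{im_k}$, in increasing order for odd $i$ and in decreasing order for even $i$. Let $\phi_j$ be the spline that equals $-1$ at $c_{k-1}$ and vanishes at all $\alpha_{ij}$ and at $\xi_{k+1,j}$. Its values at the knots alternate in sign, so it strictly increases on odd pieces and strictly decreases on even ones. By our ordering of the roots,
\begin{equation}\label{eq: nested}
t\in J_{k,i}\ \text{ and }\ \phi_j(t)\ge0\quad\Longrightarrow\quad\phi_l(t)>0\ \text{ for all }l<j .
\end{equation}
Starting from $u_0=1$, define successively
$$
g_{k,j}=\Lambda_j\phi_j+\psi_j,\qquad u_j=u_{j-1}+(-1)^j(g_{k,j})_+ .
$$
Here $\psi_j$ is the spline that equals $|u_{j-1}(\alpha_{ij})|$ at each $\alpha_{ij}$ and vanishes at $c_{k-1}$ and $\xi_{k+1,j}$. For large $\Lambda_j$, the function $g_{k,j}$ has the required form on $[c_k,\infty)$, and we claim that
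$$
\sign u_j=\sign\prod_{l\le j}(-\phi_l)\quad\text{on }X'\cap(c_{k-1},c_k).
$$
This follows by induction on $j$. If $\phi_j(t)<0$, then $g_{k,j}(t)<0$ and neither side changes. If $\phi_j(t)>0$, the new term dominates $u_j$, and both sides equal $(-1)^j$ by \eqref{eq: nested}. If $\phi_j(t)=0$, then $u_{j-1}(t)$ has sign $(-1)^{j-1}$ by \eqref{eq: nested}, and the choice of $\psi_j$ gives $u_j(t)=0$.

Since $m_k$ is even, $u_{m_k}$ has the sign of $\pi$ on $X'\cap(c_{k-1},c_k)$. Moreover,
$$
u_{m_k}=1+\sum_j(-1)^j\rho(g_{k,j})-\kappa\sum_j(-1)^jg_{k,j}
$$
is available at layer $k$ if one wire carries the last sum. Take $v_k$ to be a large multiple of it.

\smallskip\noindent\emph{Step 4. Assembly.}
Two steps in layer $k$ give $e_k=[c_{k-1}<t<c_k]$. A switch in layer $k+1$ gives $e_kv_k$, and one wire accumulates these products. Together with the wires already used, this makes at most six auxiliary units per layer. The sum $\sum_ke_kv_k$ proves part~2. For part~3, use $\sum_{k<d}e_kv_k+\eta v_d$ with small $\eta>0$.
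\end{proof}

\subsection{Proof of the function counting theorem}
Given a finite set $S\subset\R^n$, choose a linear function $t$ that is injective on $S$. Order $S$ by $t$, and put $X=t(S)$. Let $m_k$ be the largest even integer not exceeding $n_k-21$. By Lemma~\ref{lem: emulation}, layer $k$ can accommodate $m_k$ $\s$-units and seven auxiliary units. Note that
\begin{equation}\label{eq: loss}
m_km_{k+1}\ge n_kn_{k+1}-22(n_k+n_{k+1}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm: counting}]
Only part~1 remains. By Lemma~\ref{lem: cost}, a labeling of cost at most $W^-$ is made of $r'$ cuts and $r''$ flips, with $r'+r''\le W^-$. Let $\pi'$ have one root in each gap of $X$ where there is a cut, and let $\pi''$ have its roots at the flipped points. Up to negation, the labeling is
\begin{equation}\label{eq: xor}
[\pi'(t)>0]+[\pi''(t)=0]\pmod 2 .
\end{equation}
By \eqref{eq: loss}, we have $\sum_{k=2}^{L-4}m_km_{k+1}\ge W-5W^*-44U=W^-+2W^*$. Let $l\ge2$ be the smallest index with $\sum_{k=2}^{l-1}m_km_{k+1}\ge r'$. Then $\sum_{k=2}^{l}m_km_{k+1}\le r'+2W^*$, and so $\sum_{k=l+1}^{L-4}m_km_{k+1}\ge r''$.

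Apply Lemma~\ref{lem: roots} to $\pi'$, with the $\s$-units of layers $2,\ldots,l$, and to $\pi''$, with those of layers $l+1,\ldots,L-3$. (A polynomial without roots is represented by the constant $3$.) The two constructions share only layer $l+1$, where the second needs no auxiliary unit other than the wire for $t$. One more wire carries the first result forward. We obtain quantities $v',v''$, available at layer $L-2$, that represent $\pi',\pi''$.

The two bits in \eqref{eq: xor} are $h(v')$ and $h(v''+3/2)-h(v''-3/2)$. So their sum $s$ is available at layer $L-1$, and its parity $h(s-1/2)-h(s-3/2)$ is available at layer $L$. Subtract $1/2$, change the sign if necessary, and apply Lemma~\ref{lem: emulation} with $\eta=1/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: two three}]
The largest cost of a string of length $m$ is $\lfloor m/2\rfloor$, and the typical cost is $(1/3+o(1))m$. Compare these with $W^-$ and $P$, both of which are $(1+o(1))W$.
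\end{proof}

If we use cuts only, we lose fewer layers. This gives Cover's count \eqref{eq: Cover} as a lower bound, even at small depth.

\begin{proposition}\label{prop: cuts}
Let $\s$ be standard, $L\ge3$ and $w\ge24$. Put $W_0=W-n_1n_2-45U$. Every set $S\subset\R^n$ of $m$ points satisfies
$$
|T_\s(S)|\ge2\sum_{0\le s\le W_0}\binom{m-1}s .
$$
\end{proposition}

\begin{proof}
By \eqref{eq: loss}, $\sum_{k=2}^{L-1}m_km_{k+1}\ge W_0$. Part~3 of Lemma~\ref{lem: roots}, applied in layers $2,\ldots,L$, and Lemma~\ref{lem: emulation} show that every labeling made of at most $W_0$ cuts is computable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: universal}, part~2]
The hypotheses give $L\ge3$ and $W_0=(1-o(1))W$. By Propositions~\ref{prop: cuts} and \ref{prop: upper},
$$
W_0\log\frac{m-1}W\le C_\s(S)\le P\log m+O(PL\log W).
$$
Both sides are $(1+o(1))W\log m$.
\end{proof}

\section{The Boolean cube: analog multiplexing}\label{s: cube}

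In this section we prove the lower bound that Theorems~\ref{thm: cube} and \ref{thm: universal} have in common.

\begin{proposition}\label{prop: cube lower}
Let $\s$ be standard, $w\to\infty$, $\log W=o(n)$ and $b\ge W^4$. Then
$$
C_\s(H^n)\ge C^b_\s(H^n)\ge(1-o(1))\,\Phi .
$$
\end{proposition}

The network will store roughly one number per weight. A few input bits select a number, the remaining bits probe its fractional part, and the higher layers read the digits of its integer part.

\subsection{A multiplexer with one neuron per signal}

\begin{lemma}[Analog multiplexing]\label{lem: mux}
Let $N,B\ge2$ and $0<\eta<1$. There is a layer of $N$ $\s$-units and two wires, whose inputs are affine functions of $(s,u)\in\{1,\ldots,N\}\times[-B,B]^N$, at which quantities $R,\chi_1,\ldots,\chi_N$ are available with
$$
|R-u_s|\le\eta,\qquad\big|\chi_i-[s=i]\big|\le\eta .
$$
All coefficients are at most $(N^NB/\eta)^{O(1)}$.
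\end{lemma}

\begin{proof}
One wire carries $s$. Let $\e>0$ be small compared with $1/B$.

For a sigmoid, take $z_j=\s(t_0+(s-j)/\e+\e u_j)$. Then $z_j=[j<s]+O(\e^2)$ for $j\ne s$. Taylor's formula for $z_s$ gives
$$
\sum_jz_j-(s-1)-\s(t_0)=\e\s'(t_0)u_s+O(N\e^2B^2).
$$

For a rectifier, put $u_0=0$ and take
$$
z_j=\e^2\s(g_j/\e^2),\qquad g_j=s-j+\tfrac12+\e(-1)^j(u_j-u_{j-1}).
$$
Then $z_j=\rho(g_j)+O(\e^2)$ by \eqref{eq: rho}, and $g_j>0$ exactly when $j\le s$. Since $\sum_{j\le s}(-1)^j(s-j+\frac12)=-s/2$, we get
$$
\sum_j(-1)^jz_j-\kappa\sum_j(-1)^jg_j+\frac s2=\e u_s+O(N\e^2).
$$
The second wire carries the second sum. In both cases, rescaling gives $R$ with error $O(N\e B^2)$.

To recover the indicators, put $z'_j=z_j$ for a sigmoid and $z_j'=z_j-\kappa(s-j+\frac12)$ for a rectifier. Then $z'_j=G_{js}+O(\e B)$, where the matrix $G$ does not depend on $u$ or $\e$. It is triangular, its entries are $O(N)$, and its diagonal entries all equal $\s(t_0)$ or all equal $1/2$. By Cramer's rule, the entries of $G^{-1}$ are at most $N^{O(N)}$. Take $\chi=G^{-1}z'$ and $\e=\eta B^{-2}N^{-cN}$, with a large constant $c$.
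\end{proof}

\subsection{Proof of Proposition~\ref{prop: cube lower}}
Put
$$
q_k=\lceil n_k/\log n_k\rceil,\qquad m_k=n_k-6q_k-42,\qquad p=n-6\lceil\log(W+1)\rceil-3 .
$$
Uniformly for $2\le k\le L$, we have $m_k=(1-o(1))n_k$ and $\log q_k=(1-o(1))\log n_k$. Also $p=(1-o(1))n$. For $k\ge3$ let $Q_k=2q_{k+1}\cdots q_L$, with $Q_k=2$ when $k\ge L$, and write $Q=Q_3$. We build a hybrid network whose layer $k$ has $m_k$ $\s$-units and at most $2q_k+14$ auxiliary units.

\subsubsection*{Step 1. Addresses}
The last $p$ input bits form a vector $y\in H^p$. Put $\tau(y)=\sum_{l=1}^p2^{-l}y_l$. The other bits hold the binary expansions of six integers $\ell,i,j,r,t,s_2$ and three flags $e_1,e_2,e_3$. All of these are linear functions of the input. Call an input \emph{valid} if
$$
1\le\ell<L,\qquad2\le j\le m_{\ell+1},\qquad3\le r\le\max(L,3),\qquad1\le t\le W,
$$
if $i=1$ for $\ell=1$ and $2\le i\le m_\ell$ for $\ell\ge2$, and if $e_1,e_2,e_3,s_2$ agree with the formulas
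$$
e_k=[\ell=k],\qquad s_k=1+(i-1)e_k+(j-1)e_{k-1}.
$$
Until Step~5 we consider valid inputs only. Thus $s_{\ell+1}=j$, $s_\ell=i$ if $\ell\ge2$, and all other $s_k$ equal $1$.

In each hidden layer $k$, five wires carry $\ell,i,j,r,t$. Three steps applied to $\ell$ make $e_{k+1}$ and $e_{k+2}$ available. Two switches, controlled by $e_k$ and $e_{k+1}$ from the preceding layer, make $s_{k+1}$ available.

\subsubsection*{Step 2. The stored data}
For $2\le\ell<L$, choose an $m_\ell\times m_{\ell+1}$ table $a_\ell$ whose first row and first column vanish. Its other entries are arbitrary elements of
$$
2^{-p}(\Z+\tfrac12)\cap(0,Q_{\ell+2}-1).
$$
For $2\le j\le m_2$, choose a vector $\lambda_j\in\{0,\ldots,\lfloor(Q-2)/p\rfloor\}^p$ and a threshold function $f_j$ on $H^p$. By Theorem~\ref{thm: Zuev}, we can write $f_j=h\circ g_j$ with $g_j$ affine and $\mu\le|g_j|\le1/2$ on $H^p$. Here $\mu=2^{-O(p\log p)}$, and we may assume $\mu\le2^{-p-1}$. Put
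$$
a_1(y,j)=\ip{\lambda_j}y+1+g_j(y),\qquad a_1(y,1)=0 .
$$
The number selected by a valid input is
$$
V=\begin{cases}a_1(y,j),&\ell=1,\\ a_\ell(i,j)+\tau(y),&\ell\ge2.\end{cases}
$$
It lies in $(0,Q_{\ell+2})$, at distance at least $\mu$ from the integers.

\subsubsection*{Step 3. Reading a number}
In each hidden layer $k$, place the multiplexer of Lemma~\ref{lem: mux} with $N=m_k$, selector $s_k$, $B=2Q$ and $\eta=\mu/(4W^2Q)$. Denote its results by $R_k$ and $\chi_{k,i'}$. Its signals are
$$
u_{j'}=a_1(y,j')\quad\text{for }k=2,\qquad u_{j'}=\sum_{i'}a_{k-1}(i',j')\chi_{k-1,i'}\quad\text{for }k\ge3 .
$$
By induction, the latter signals are within $WQ\eta$ of $a_{k-1}(s_{k-1},j')$, so they lie in $[-B,B]$. Up to errors whose sum is at most $\mu/2$, we therefore have
\begin{equation}\label{eq: read}
R_2=a_1(y,s_2),\qquad R_k=a_{k-1}(s_{k-1},s_k)\quad(k\ge3).
\end{equation}
The last expression vanishes unless $k=\ell+1$.

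\subsubsection*{Step 4. Extracting its digits}
If $L=2$, put $v_2=R_2$. Otherwise, use one switch in each of layers $2$ and $3$ to form
$$
v_2=(1-e_1)\tau(y),\qquad v_3=v_2+e_1R_2+R_3 .
$$
In layer $k\ge4$, use $2(q_k-1)$ steps to form
$$
d_k=\sum_{c=1}^{q_k-1}h(v_{k-1}-cQ_k),\qquad d_k'=\sum_{c=1}^{q_k-1}h\big(v_{k-1}-cQ_k+Q(r-k)\big),
$$
and put $v_k=v_{k-1}-Q_kd_k+R_k$. The output of the network is
$$
F=D+v_L-t,\qquad\text{where }D=\sum_{k=4}^Ld_k' .
$$
Wires carry $e_1$ in layer $2$, $v_{k-1}$ in layers $k\ge3$, and the partial sums of $D$ in layers $k\ge4$. Each layer has at most $2q_k+14$ auxiliary units, as announced.

First suppose that \eqref{eq: read} is exact. For $4\le k\le\ell+2$, the value $v_{k-1}$ is either $\tau(y)$ or $V$. It is less than $Q_k$, so $d_k=0$. In the later layers, $v_{k-1}\in(0,q_kQ_k)$, and $d_k$ and $v_k$ are its quotient and remainder modulo $Q_k$. Thus
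\begin{equation}\label{eq: digits}
V=\sum_{k=4}^LQ_kd_k+v_L,\qquad0<v_L<2 .
\end{equation}
Moreover, $d_k'$ equals $q_k-1$ for $k<r$, equals $d_k$ for $k=r$, and vanishes for $k>r$. With $d_3=0$, this gives
\begin{equation}\label{eq: D}
D=d_r+\sum_{4\le k<r}(q_k-1).
\end{equation}
The output $F$ and the inputs of all steps are at distance at least $\mu$ from zero. Hence the errors in \eqref{eq: read} change neither the value of any step nor the sign of $F$, and they leave a margin of $\mu/2$.

\subsubsection*{Step 5. Precision}
The hybrid network has height $2^{O(W^2)}$ on the valid inputs. Apply Lemma~\ref{lem: emulation} with accuracy $\mu/4$. We obtain a network with the architecture $A(n_1,\ldots,n_L,1)$ and parameters at most $2^{O(W^3)}$, which gives the same labels to the valid inputs with margin $\mu/4$.

Now shift the output bias by a number in $[-\mu/8,\mu/8]$. The shifts that leave some point of $H^n$ with margin less than $2^{-n-4}\mu$ have measure at most $\mu/8$, so they can be avoided. For large $W$, the resulting Boolean function is therefore computed at precision $W^4$.

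\subsubsection*{Step 6. Counting}
Fix $\ell,i,j,y,r$. The number of $t\in\{1,\ldots,W\}$ that receive the label $1$ is $D+\lfloor v_L\rfloor$. By \eqref{eq: D}, the choice $r=3$ reveals $\lfloor v_L\rfloor$, and the other choices of $r$ reveal all the digits $d_r$. By \eqref{eq: digits}, the Boolean function determines $\lfloor V\rfloor$ for all $\ell,i,j,y$.

For $\ell\ge2$, Hermite's identity $\sum_y\lfloor a+\tau(y)\rfloor=\lfloor2^pa\rfloor$ recovers every table entry $a$. Each of the $(m_\ell-1)(m_{\ell+1}-1)$ free entries has at least $2^{p-1}Q_{\ell+2}$ possible values.

For $\ell=1$ we recover the function $\ip{\lambda_j}y+f_j(y)$. If two pairs $(\lambda,f)$ and $(\lambda',f')$ give the same function, then $\lambda-\lambda'\in\{-1,0,1\}^p$. So at most $3^p$ pairs give any one function. There are at least $(Q/2p)^p$ choices of $\lambda_j$. By Theorem~\ref{thm: Zuev}, each $j$ therefore contributes at least $(Q/6p)^p\,2^{(1-o(1))p^2}$ possibilities.

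All these choices are independent, so
$$
C_\s^b(H^n)\ge(m_2-1)\,p\,\big((1-o(1))p+\log Q\big)+\sum_{\ell=2}^{L-1}(m_\ell-1)(m_{\ell+1}-1)\big(p-1+\log Q_{\ell+2}\big).
$$
Finally, $\log Q_{\ell+2}\ge\sum_{k=\ell+1}^L\log q_k-2\log W$ and $\log W=o(n)$. Hence the right side is at least $(1-o(1))\Phi$. \qed

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm: cube}]
The lower bound is Proposition~\ref{prop: cube lower}. For the upper bound, note that $n\to\infty$ and $n_L=o(W)$, so $nW\le(1+o(1))\Phi$. Apply Proposition~\ref{prop: upper} with $m=2^n$ and exchange the order of summation. This gives
$$
C_\s(H^n)\le(1+o(1))\Phi+O(E),\qquad E=\log L\sum_{k=1}^L(L+1-k)\,n_kn_{k+1}.
$$
We have both $E\le WL\log L$ and $E\le\Phi\log L/\log w+W\log L$. Since $\log L\le\log W=o(n)$, all the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: universal}, part~1]
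The hypotheses imply $L\log W=o(n)$, and hence $\Phi=(1+o(1))nW$. Combine Propositions~\ref{prop: cube lower} and \ref{prop: smooth upper}.
\end{proof}

\section{Structural regularization}\label{s: structural}

Formula \eqref{eq: BV} led Baldi and Vershynin to the view that narrow layers and depth regularize a network, by reducing the number of functions it computes. We can now compare this with ReLU networks on the cube.

If no hidden layer is narrower than the input and $L\log W=o(n)$, then both \eqref{eq: BV} and the ReLU capacity are of order $nW$. In this range their conjecture is correct. Outside it, the conjecture can fail in two ways.

\subsection{Bottlenecks}
Consider $A(n,w,N,N,1)$, where $w\to\infty$, $w=o(n)$ and $n\le N\le2^{o(n)}$. With threshold neurons, its capacity is $O(wN^2)$ by the upper bound in \cite{BV}. With ReLU neurons it is $(1+o(1))nN^2$, and the same holds for every standard transfer function at precision $W^4$. The ratio is unbounded. A narrow continuous layer saves weights, but it does not reduce the number of bits that each remaining weight can hold.

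\subsection{Depth}
Let $n_1=\cdots=n_L=n$ and $L\le n^c$. Theorem~\ref{thm: cube} gives
$$
C_{\mathrm{ReLU}}(H^n)\asymp n^3L+n^2L^2\log n .
$$
This answers the question about superlinear growth. The capacity is linear in the depth up to $L\asymp n/\log n$, and quadratic afterwards. In particular, deep ReLU networks can compute many more functions than shallow ones with the same number of weights. With about $n^4$ weights, one hidden layer gives capacity $(1+o(1))n^5$, while layers of size $n$ give capacity of order $n^6\log n$.

\section{Open questions}\label{s: open}

\subsection{Unlimited precision}
Theorem~\ref{thm: counting} allows arbitrary real weights, as do all our results for piecewise linear $\s$. For smooth $\s$, our upper bound on the cube needs a limit on the precision. Is $C_{\tanh}(H^n)=(1+o(1))nW$ at fixed depth when $\log W=o(n)$?

\subsection{Very deep networks}
Proposition~\ref{prop: upper} charges $\log n_k+O(\log L)$ bits per parameter for layer $k$, and our construction extracts about $\log n_k$. Can the term $\log L$ be removed? This would make the capacity formula asymptotically exact with no condition on the depth.

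\subsection{A dominant layer}
The bounds in Theorem~\ref{thm: counting} do not match when one layer holds a fixed fraction of the weights. What replaces the constants $2$ and $3$ for such networks, in particular for one hidden layer and data in general position?

\section{Conclusion}

For wide, fully connected networks with continuous transfer functions, the number of weights governs the capacity with explicit constants. On the least favorable data, a deep network stores two arbitrary labels or three random labels per weight. On the Boolean cube, at moderate depth, each weight stores one bit per input neuron. For ReLU networks, each layer adds the logarithm of its size to the number of bits held by every weight below it. The bottleneck effect in the cubic formula \eqref{eq: BV} is specific to discrete neurons.

\begin{thebibliography}{99}

\bibitem{BV} P.~Baldi and R.~Vershynin, The capacity of feedforward neural networks, \emph{Neural Networks} 116 (2019), 288--311; arXiv:1901.00434.

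\bibitem{BHLM} P.~Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, \emph{J. Mach. Learn. Res.} 20 (2019), 1--17.

\bibitem{BMM} P.~Bartlett, V.~Maiorov and R.~Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, \emph{Neural Comput.} 10 (1998), 2159--2173.

\bibitem{BW} P.~Bartlett and R.~Williamson, The VC dimension and pseudodimension of two-layer neural networks with discrete inputs, \emph{Neural Comput.} 8 (1996), 625--628.

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy, On the Betti numbers of sign conditions, \emph{Proc. Amer. Math. Soc.} 133 (2005), 965--974.

\bibitem{Baum} E.~Baum, On the capabilities of multilayer perceptrons, \emph{J. Complexity} 4 (1988), 193--215.

\bibitem{Cover} T.~Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, \emph{IEEE Trans. Electron. Comput.} 14 (1965), 326--334.

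\bibitem{DDFHP} I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin and G.~Petrova, Nonlinear approximation and (deep) ReLU networks, \emph{Constr. Approx.} 55 (2022), 127--172.

\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{GJ} P.~Goldberg and M.~Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, \emph{Machine Learning} 18 (1995), 131--148.

\bibitem{Huang} G.-B.~Huang, Learning capability and storage capacity of two-hidden-layer feedforward networks, \emph{IEEE Trans. Neural Networks} 14 (2003), 274--281.

\bibitem{KM} M.~Karpinski and A.~Macintyre, Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, \emph{J. Comput. System Sci.} 54 (1997), 169--176.

\bibitem{KS} P.~Koiran and E.~Sontag, Neural networks with quadratic VC dimension, \emph{J. Comput. System Sci.} 54 (1997), 190--198.

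\bibitem{Kowalczyk} A.~Kowalczyk, Counting function theorem for multi-layer networks, \emph{Advances in Neural Information Processing Systems} 6 (1993), 375--382.

\bibitem{LRWW} J.~Li, D.~Reichman, R.~Williams and T.~Wu, New gate, weight and wire complexity bounds for sigmoid neural networks, arXiv:2611.21910.

\bibitem{Madden} L.~Madden, Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons, arXiv:2405.13738.

\bibitem{Muroga} S.~Muroga, \emph{Threshold Logic and Its Applications}, Wiley, 1971.

\bibitem{Newman} D.~Newman, Rational approximation to $|x|$, \emph{Michigan Math. J.} 11 (1964), 11--14.

\bibitem{Siegel} J.~Siegel, Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data, arXiv:2302.00834.

\bibitem{SRK} K.-Y.~Siu, V.~Roychowdhury and T.~Kailath, Rational approximation techniques for analysis of neural networks, \emph{IEEE Trans. Inform. Theory} 40 (1994), 455--466.

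\bibitem{Sontag92} E.~Sontag, Feedforward nets for interpolation and classification, \emph{J. Comput. System Sci.} 45 (1992), 20--48.

\bibitem{Sontag97} E.~Sontag, Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters, \emph{Neural Comput.} 9 (1997), 337--348.

\bibitem{Trefethen} L.~N.~Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, 2013.

\bibitem{VYS} G.~Vardi, G.~Yehudai and O.~Shamir, On the optimal memorization power of ReLU neural networks, ICLR 2022; arXiv:2110.03187.

\bibitem{Vershynin} R.~Vershynin, Memory capacity of neural networks with threshold and rectified linear unit activations, \emph{SIAM J. Math. Data Sci.} 2 (2020), 1004--1033.

\bibitem{Warren} H.~Warren, Lower bounds for approximation by nonlinear manifolds, \emph{Trans. Amer. Math. Soc.} 133 (1968), 167--178.

\bibitem{Wilkie} A.~Wilkie, A theorem of the complement and some new o-minimal structures, \emph{Selecta Math.} 5 (1999), 397--421.

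\bibitem{YSJ} C.~Yun, S.~Sra and A.~Jadbabaie, Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity, NeurIPS 2019; arXiv:1810.07770.

\bibitem{Zuev} Yu.~Zuev, Asymptotics of the logarithm of the number of threshold functions of the algebra of logic, \emph{Soviet Math. Dokl.} 39 (1989), 512--513.

\end{thebibliography}

\end{document}
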